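# WHEN DO THE FIXED POINTS OF PARAMETERIZED THREE-OPERATOR SPLITTING CONVERGE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterized three-operator splitting algorithm of Zhang and Chen approaches the least norm zero of $A+B+C$ through fixed points $z_n^*$ computed for parameters $\alpha_n\uparrow2$. Part of their analysis assumes that $\{z_n^*\}$ converges. We determine exactly when a condition on one operator makes this assumption superfluous, for solvable problems in Hilbert space under the strong relative interior condition. Weak convergence holds for all $A$, all $C$ and all translates of $B$ if and only if no value of $B$ has a segment in its boundary. Strong convergence holds if and only if $B$ also has a Kadec–Klee property. In $\mathbb R^N$, the possible cluster sets are exactly the nonempty compact subsets of hyperplanes. When a dual solution is interior to the value of $B$, warm starts give the rate $O(2-\alpha_n)$ and restarts give $O(\sqrt{2-\alpha_n})$. An example in $\mathbb R^3$ shows that the latter rate is optimal for the unrelaxed algorithm.

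**Keywords.** Counterexample; Kadec–Klee property; Maximally monotone operator; Splitting algorithm; Tikhonov regularization.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. Interiors and boundaries are taken in $H$, and $P_K$ is the projection onto a closed convex set $K$. For a maximally monotone operator $B$ we write $J_B=(I+B)^{-1}$. The operators $B(\cdot+w)$, $w\in H$, are the *translates* of $B$. An operator $C:H\to H$ is $\beta$-cocoercive if $\langle x-y,Cx-Cy\rangle\ge\beta\|Cx-Cy\|^2$ for all $x,y$.

We call $B$ *rotund* if none of the sets $\operatorname{bd}Bx$ contains a nondegenerate segment. We say that $B$ has the *Kadec–Klee property* if
$$u_j\in Bx_j,\quad x_j\to x,\quad u_j\rightharpoonup u\in\operatorname{bd}Bx\qquad\Longrightarrow\qquad u_j\to u .$$
Both notions are modelled on the properties of unit balls studied by Fan and Glicksberg [1].

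Given maximally monotone $A,B$ and a cocoercive $C$, we are interested in the least norm solution of
$$0\in Ax+Bx+Cx. \tag{1.1}$$
In 2017, Davis and Yin [2] solved (1.1) by iterating the case $\varepsilon=0$ of the operator
$$T_\varepsilon=J_{\gamma A}\circ\big[(2-\gamma\varepsilon)J_{\gamma B}-I-\gamma C\circ J_{\gamma B}\big]+I-J_{\gamma B}. \tag{1.2}$$
For $C=0$, the parameter $\varepsilon=2-\alpha>0$ appears in the parameterized Douglas–Rachford algorithm of Wang and Wang [3] and in the modified reflections method of Aragón Artacho and Campoy [4]. Alwadani, Bauschke, Moursi and Wang [5] showed that, when $A+B$ is maximally monotone and has a zero, the solutions of the regularized problems tend to the zero nearest to a prescribed anchor. Moving that anchor amounts to translating the operators.

In 2021, Zhang and Chen [6] introduced (1.2). For $\alpha_n\uparrow2$ they compute a fixed point $z_n^*$ of $T_{2-\alpha_n}$ and prove that the shadows $J_{\gamma B}z_n^*$ tend to the least norm solution. Part (2) of their Theorems 3.2 and 4.2 assumes that $\{z_n^*\}$ itself converges. Since $z_n^*$ encodes a primal solution together with a dual solution in the sense of Attouch and Théra [7], this assumption says that regularizing the primal variable also selects a dual solution.

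Known counterexamples concern other objects. The Douglas–Rachford iteration with a fixed operator may converge only weakly [8], even for normal cones [9]. Central paths of smooth convex programs may oscillate [10, 11], and primal Tikhonov paths may have infinite length [11]. We know of no earlier characterization of the convergence of $\{z_n^*\}$.

This paper gives one, under the solvability, qualification and parameter conditions of Section 3.1. Rotundity of $B$ is necessary and sufficient for weak convergence for all $A$, all $C$ and all translates of $B$. Rotundity together with the Kadec–Klee property plays the same role for strong convergence. In dimension at least two, the normal cone of every closed convex set other than a point or $H$ fails the test. The divergent examples have unique fixed points, so no change of the inner iteration, such as the inertia of [6, Section 4], repairs them.

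Section 2 collects known lemmas. Section 3 proves the convergence results. Section 4 shows that their conditions are necessary and that the restart rate is optimal. Section 5 gives examples.

## 2. PRELIMINARIES

We use the following known results.

**Lemma 2.1.** [12, Chapters 20 and 23] *Let $M$ be maximally monotone.*

- (i) *The values of $M$ are closed and convex. If $u_j\in Mx_j$, $x_j\to x$ and $u_j\rightharpoonup u$, then $u\in Mx$.*
- (ii) *Let $p\in\operatorname{dom}M$, $w\in H$, $x_t=J_{tM}(p+tw)$ and $u_t=w-(x_t-p)/t$. Then $u_t\in Mx_t$ and $u_t\to P_{Mp}w$ as $t\downarrow0$.*
- (iii) *For $\varepsilon\in(0,1)$, $M+\varepsilon I$ has a unique zero $p_\varepsilon$. As $\varepsilon\downarrow0$, $p_\varepsilon\to P_{\operatorname{Zer}M}0$ if $\operatorname{Zer}M\ne\emptyset$, and $\|p_\varepsilon\|\to\infty$ otherwise.*

Part (ii) is the convergence of the Yosida approximation of $M-w$ at $p$.

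**Lemma 2.2.** [12, Chapter 25] *Let $A,B$ be maximally monotone and $C$ cocoercive. If $\bigcup_{t>0}t(\operatorname{dom}A-\operatorname{dom}B)$ is a closed linear subspace, then $A+B+C$ is maximally monotone.*

**Lemma 2.3.** [2] *Let $A,B$ be maximally monotone, let $D$ be $\beta'$-cocoercive, and let $0<\gamma<2\beta'$. Then $T=J_{\gamma A}(2J_{\gamma B}-I-\gamma DJ_{\gamma B})+I-J_{\gamma B}$ is nonexpansive, and*
$$\operatorname{Fix}T=\{x+\gamma u:\ u\in Bx,\ -u-Dx\in Ax\}.$$
*Suppose that $\operatorname{Fix}T\neq\emptyset$, $\lambda_k>0$, $\sum\lambda_k=\infty$ and $\sup\lambda_k<2-\gamma/(2\beta')$. Then $z_{k+1}=z_k+\lambda_k(Tz_k-z_k)$ converges weakly to a fixed point, and its distance to every fixed point is nonincreasing.*

**Lemma 2.4.** [12, Chapter 6] *If $K\subset H$ is closed and convex and $u\in\operatorname{bd}K$, then there is $a\in H$ with $u+ta\notin K$ for all $t>0$.*

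## 3. ALGORITHM AND CONVERGENCE ANALYSIS

In this section we fix the setting and prove the positive results.

### 3.1. The algorithm

We call $(A,B,C)$ *admissible* if it satisfies the first two conditions below. The parameters in the third are fixed throughout, with $\varepsilon_n=2-\alpha_n$.

**Condition (i).** $A,B$ are maximally monotone, $C$ is $\beta$-cocoercive, and (1.1) has a solution.

**Condition (ii).** $W=\bigcup_{t>0}t(\operatorname{dom}A-\operatorname{dom}B)$ is a closed linear subspace.

**Condition (iii).** $1>\varepsilon_1>\varepsilon_2>\cdots\to0$, $\ 0<\gamma<\min\{\beta,1/\varepsilon_1\}$, $\ \lambda_k>0$, $\ \sum\lambda_k=\infty$, and $\sup\lambda_k<2-\frac\gamma2(\beta^{-1}+\varepsilon_1)$.

In finite dimension, Condition (ii) is the relative interior assumption of [6]. In general it is the strong relative interior condition used in Lemma 2.2.

Let $0\le\varepsilon\le\varepsilon_1$. By the Cauchy–Schwarz inequality, $C+\varepsilon I$ is $(\beta^{-1}+\varepsilon)^{-1}$-cocoercive. For an admissible problem, Lemmas 2.1–2.3 therefore show that the iteration
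$$x_k=J_{\gamma B}z_k,\qquad y_k=J_{\gamma A}\big[(2-\gamma\varepsilon)x_k-z_k-\gamma Cx_k\big],\qquad z_{k+1}=z_k+\lambda_k(y_k-x_k) \tag{3.1}$$
converges weakly to a point $R_\varepsilon z_0\in\operatorname{Fix}T_\varepsilon$.

**Algorithm 3.1.** Choose $z_0^*=z_0\in H$ and use one of the following rules for all $n\ge1$.

- **Restart:** $z_n^*=R_{\varepsilon_n}z_0$.
- **Warm start:** $z_n^*=R_{\varepsilon_n}z_{n-1}^*$.

The first rule is [6, Algorithm 3.2]. A statement that names no rule holds for both.

Let $p_\varepsilon$ be the zero of $A+B+C+\varepsilon I$, and let $p=p_0$ be the least norm solution of (1.1). The sets
$$U_\varepsilon=\{u\in Bp_\varepsilon:\ -u-Cp_\varepsilon-\varepsilon p_\varepsilon\in Ap_\varepsilon\}$$
are nonempty and convex, and
$$\operatorname{Fix}T_\varepsilon=p_\varepsilon+\gamma U_\varepsilon\qquad(\varepsilon>0). \tag{3.2}$$
We abbreviate $p_{\varepsilon_n}$ to $p_n$. Thus $p_n\to p$.

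**Lemma 3.1.** *For an admissible problem, $\{z_n^*\}$ is bounded and its weak cluster points lie in $p+\gamma U_0$.*

*Proof.* Write $z_n^*=p_n+\gamma u_n$ and $v_n=-u_n-Cp_n-\varepsilon_np_n\in Ap_n$. For $u\in Bx$ and $v\in Ay$, monotonicity gives
$$\langle u_n,x-y\rangle\le\langle u,x-p_n\rangle+\langle v,y-p_n\rangle+\langle Cp_n+\varepsilon_np_n,y-p_n\rangle .$$
The right side is bounded in $n$. By Condition (ii) and the uniform boundedness principle, $\{P_Wu_n\}$ is bounded. Every increment in (3.1) lies in $W$, so $z_n^*-z_0\in W$. Hence $\{z_n^*\}$ is bounded. The second assertion follows from Lemma 2.1(i) for $A$ and $B$. $\square$

**Lemma 3.2.** *Consider two runs of (3.1), an unprimed one with parameter $\varepsilon$ and a primed one with parameter $\varepsilon'$, both in $[0,\varepsilon_1]$. Let $u_k\in Bx_k$ and $v_k\in Ay_k$ be the elements produced by the resolvents, and let $\Delta$ denote unprimed minus primed quantities. Then*
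$$\|\Delta z_{k+1}\|^2\le\|\Delta z_k\|^2-2\gamma\lambda_k\big[\langle\Delta x_k,\Delta u_k\rangle+\langle\Delta y_k,\Delta v_k\rangle+(\varepsilon-\varepsilon')\langle\Delta y_k,x_k'\rangle\big]. \tag{3.3}$$

*Proof.* Drop the index, and let $Q$ be the bracket in (3.3). Put $r=y-x$ and $g=Cx-Cx'+\varepsilon\Delta x$. From $z=x+\gamma u$ and $r=-\gamma(u+v+Cx+\varepsilon x)$ we get
$$\langle\Delta z,\Delta r\rangle=-\|\Delta r\|^2-\gamma Q-\gamma\langle\Delta y,g\rangle .$$
Cocoercivity of $C+\varepsilon I$ gives
$$\langle\Delta y,g\rangle\ge(\beta^{-1}+\varepsilon)^{-1}\|g\|^2+\langle\Delta r,g\rangle\ge-\tfrac14(\beta^{-1}+\varepsilon)\|\Delta r\|^2 .$$
Now expand $\|\Delta z+\lambda\Delta r\|^2$. The resulting coefficient of $\|\Delta r\|^2$ is negative by Condition (iii). $\square$

### 3.2. Convergence analysis

We first treat a case in which the regularization is exact, in the sense of [13]. The use of an interior ball to obtain a summable estimate goes back to Moreau [14].

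**Theorem 3.1.** *Let the problem be admissible. Suppose that some $\bar u\in U_0$ satisfies*

$$\text{(a)}\ \ \bar u\in\operatorname{int}Bp\qquad\text{or}\qquad\text{(b)}\ \ -\bar u-Cp\in\operatorname{int}Ap .$$

*Then $\{z_n^*\}$ converges strongly to a point $z^*$. With restarts, $z^*=R_0z_0$ and $\|z_n^*-z^*\|=O(\sqrt{\varepsilon_n})$. With warm starts, $\|z_n^*-z^*\|=O(\varepsilon_n)$.*

*Proof.* Choose $\rho>0$ so that the closed ball of radius $2\rho$ about the interior point lies in the corresponding set. Choose $\bar\varepsilon\in(0,\varepsilon_1]$ with $\bar\varepsilon\|p\|\le\rho$. For $|\varepsilon|\le\bar\varepsilon$, put $\hat u_\varepsilon=\bar u-\varepsilon p$ in case (a) and $\hat u_\varepsilon=\bar u$ in case (b). Then $(\varepsilon,\hat u_\varepsilon)$ belongs to the convex set
$$\Gamma=\{(\varepsilon,u)\in\mathbb R\times H:\ u\in Bp,\ -u-Cp-\varepsilon p\in Ap\}.$$
Put $\hat z_\varepsilon=p+\gamma\hat u_\varepsilon$. For $0\le\varepsilon\le\bar\varepsilon$ it follows that $p_\varepsilon=p$ and $\hat z_\varepsilon\in\operatorname{Fix}T_\varepsilon$.

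*Restarts.* Below, $M$ denotes constants independent of $\varepsilon\in[0,\bar\varepsilon]$ and of the iteration index. By Lemma 2.3, the iterates $z_k,x_k,y_k$ are bounded by $M$. Monotonicity, tested against the points of the interior ball, gives
$$\langle x_k-p,u_k-\hat u_\varepsilon\rangle\ge\rho\|x_k-p\|\quad\text{in case (a)},$$
$$\langle y_k-p,v_k+\bar u+Cp+\varepsilon p\rangle\ge\rho\|y_k-p\|\quad\text{in case (b)}.$$
Comparing in (3.3) with the constant run at $\hat z_\varepsilon$, we obtain
$$\sum_k\lambda_k\|x_k-p\|\le M\ \text{ in case (a)},\qquad\sum_k\lambda_k\|y_k-p\|\le M\ \text{ in case (b)}. \tag{3.4}$$
Next compare with the run that starts at the same $z_0$ and has $\varepsilon'=0$. By (3.3),
$$\|\Delta z_l\|^2\le2\gamma\varepsilon\Big|\sum_{k<l}\lambda_k\langle\Delta y_k,x_k'\rangle\Big| .$$
In case (b), the sum is bounded by (3.4), applied to both runs. In case (a), write
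$$\lambda_k\langle\Delta y_k,x_k'\rangle=\lambda_k\langle\Delta y_k,x_k'-p\rangle+\lambda_k\langle\Delta x_k,p\rangle+\langle\Delta z_{k+1}-\Delta z_k,p\rangle .$$
The first two terms are controlled by (3.4), and the third telescopes. Thus $\|\Delta z_l\|^2\le M\varepsilon$ for all $l$. Passing to weak limits gives $\|R_\varepsilon z_0-R_0z_0\|^2\le M\varepsilon$.

*Warm starts.* Let $\varepsilon_n\le\bar\varepsilon$, $\hat z=\hat z_{-\bar\varepsilon}$ and $\theta_n=(\varepsilon_n-\varepsilon_{n+1})/(\varepsilon_n+\bar\varepsilon)$. By convexity of $\Gamma$, the point $q=(1-\theta_n)z_n^*+\theta_n\hat z$ is fixed by $T_{\varepsilon_{n+1}}$. Hence $\|z_{n+1}^*-q\|\le\|z_n^*-q\|$, and so
$$\|z_{n+1}^*-\hat z\|\le\|z_n^*-\hat z\|,\qquad\|z_{n+1}^*-z_n^*\|\le2\theta_n\|z_n^*-\hat z\| .$$
Since $\sum_{m\ge n}\theta_m\le\varepsilon_n/\bar\varepsilon$, the assertion follows. $\square$

**Theorem 3.2.** *Let the problem be admissible. If $A$ or $B$ is rotund, then $\{z_n^*\}$ converges weakly. If that operator also has the Kadec–Klee property, the convergence is strong.*

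*Proof.* Let $B$ be rotund. If $U_0$ meets $\operatorname{int}Bp$, Theorem 3.1 applies. Otherwise $U_0$ is a convex subset of $\operatorname{bd}Bp$, hence a single point $u$. By Lemma 3.1, $u_n=(z_n^*-p_n)/\gamma\rightharpoonup u$. Since $u_n\in Bp_n$ and $p_n\to p$, the Kadec–Klee property makes this convergence strong. If $A$ is rotund, argue in the same way with $-U_0-Cp$ and $-u_n-Cp_n-\varepsilon_np_n$. $\square$

## 4. SHARPNESS OF THE CONDITIONS AND OF THE RATE

In this section we construct problems with prescribed fixed points and deduce the converse of Theorem 3.2. We then show that the restart rate is optimal.

### 4.1. Prescribing the fixed points

Fix a maximally monotone $B$, a $\beta$-cocoercive $C$, a point $p\in\operatorname{dom}B$ and a nonempty bounded set $S\subset Bp$. We say that a sequence $(x_j,u_j)$ in the graph of $B$ *grazes* $S$ if $x_j\to p$, $\{u_j\}$ converges weakly to a point of $S$, $\langle p,p-x_j\rangle>0$, and
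$$\frac{\|x_j-p\|^2+\sup_{b\in S}\langle u_j-b,x_j-p\rangle}{\langle p,p-x_j\rangle}\to0. \tag{4.1}$$
The supremum is nonnegative by monotonicity.

**Lemma 4.1.** *Let $\Sigma_1,\Sigma_2,\dots$ be sequences that graze $S$ and lie in a common bounded set. Then there are a Lipschitz convex $f:H\to\mathbb R$ and a term $(p_n,u_n)$ of each $\Sigma_n$ such that $(\partial f,B,C)$ is admissible, has least norm solution $p$, and satisfies*
$$\operatorname{Fix}T_{\varepsilon_n}=\{p_n+\gamma u_n\}\qquad(n\ge1).$$

*Proof.* Let $L$ bound $\|u\|+\|Cx\|+\|x\|$ over all terms $(x,u)$, and put $\kappa=2+2/\beta$. We select the terms inductively, using the notation
$$h_n=p_n-p,\qquad c_n=-\tfrac14(\varepsilon_n-\varepsilon_{n+1})\langle p,h_n\rangle>0,\qquad s_n=\inf_{b\in S}\langle b,h_n\rangle .$$
Take $(p_n,u_n)$ so far along $\Sigma_n$ that
$$\kappa\|h_n\|^2+\langle u_n,h_n\rangle\le s_n+c_n \tag{4.2}$$
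and, for all $m<n$,
$$\langle u_n,h_m\rangle\ge s_m-c_m,\qquad\|h_n\|\le\tfrac12\|h_m\|,\qquad2L\|h_n\|+2c_n\le c_m. \tag{4.3}$$
Condition (4.2) can be met by (4.1). The first condition in (4.3) can be met because the weak limit along $\Sigma_n$ lies in $S$. The other two can be met because the first components tend to $p$.

Define
$$v_n=-u_n-Cp_n-\varepsilon_np_n,\qquad\ell_n(x)=\langle v_n,x-p\rangle-c_n,\qquad f=\sup_n\ell_n .$$
Then $f$ is finite, convex and $L$-Lipschitz. We claim that
$$\ell_n(p_n)-\ell_m(p_n)=\langle v_n-v_m,h_n\rangle-c_n+c_m\ge c_n\qquad(m\ne n). \tag{4.4}$$
For $m<n$ this follows from the last condition in (4.3). For $m>n$ we have
$$v_n-v_m=(u_m-u_n)-(\varepsilon_n-\varepsilon_m)p+\big[Cp_m-Cp_n+\varepsilon_mh_m-\varepsilon_nh_n\big],$$
and the bracket has norm at most $\kappa\|h_n\|$. By (4.2), and by (4.3) with the indices exchanged,
$$\langle v_n-v_m,h_n\rangle\ge(s_n-c_n)-(s_n+c_n)+4c_n=2c_n .$$
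This proves (4.4).

It follows that $f=\ell_n$ on the ball of radius $c_n/(2L)$ about $p_n$, so $\partial f(p_n)=\{v_n\}$. Thus $p_n$ is the zero of $\partial f+B+C+\varepsilon_nI$, and $U_{\varepsilon_n}=\{u_n\}$. Condition (ii) holds because $\operatorname{dom}\partial f=H$. Since $p_n\to p$, Lemmas 2.2 and 2.1(iii) show that $p$ is the least norm solution. Now use (3.2). $\square$

**Theorem 4.1.** *Let $S\subset Bp$ be nonempty, bounded, closed and convex, and suppose that*
$$-tp\notin Bp-S\qquad\text{for all }t>0. \tag{4.5}$$
*Then, for every sequence $\{b_n\}$ in $S$, there is a Lipschitz convex $f$ such that $(\partial f,B,C)$ is admissible, each $T_{\varepsilon_n}$ has a unique fixed point $z_n^*$, and*
$$\|z_n^*-(p+\gamma b_n)\|\to0 .$$

*Proof.* It suffices to find, for each $b\in S$, a grazing sequence that converges strongly to $(p,b)$. We can then apply Lemma 4.1, taking for $\Sigma_n$ a tail that lies within $1/n$ of $(p,b_n)$.

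Put $K=Bp$, and let $\eta>0$ satisfy $\eta\|p\|<1$. The set $K-S$ is convex and contains $0$. It is closed because $S$ is weakly compact. Separating it strictly from $-\eta^2p$ and normalizing, we find $d$ with
$$\langle p,d\rangle=-1,\qquad\langle u-b',d\rangle\le\eta^2\quad(u\in K,\ b'\in S).$$
As in the Brøndsted–Rockafellar argument [15], we perturb $d$ into an exact normal. Let $q=P_K(b+d)$ and $d'=b+d-q$. The projection inequality gives $\|q-b\|^2\le\langle q-b,d\rangle\le\eta^2$, so $\|d'-d\|=\|q-b\|\le\eta$. Hence
$$-\langle p,d'\rangle\ge1-\eta\|p\|,\qquad\sup_{b'\in S}\langle q-b',d'\rangle\le\eta(2\eta+\operatorname{diam}S).$$
Lemma 2.1(ii) with $w=b+d$ supplies points $(x_t,u_t)$ in the graph of $B$ with $u_t\to q$ and $(x_t-p)/t\to d'$. For small $t$ the denominator in (4.1) is positive at these points. As $t\downarrow0$, the quotient tends to a limit not exceeding
$$\frac{\eta(2\eta+\operatorname{diam}S)}{1-\eta\|p\|}.$$
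Letting $\eta\to0$, with $t$ sufficiently small for each $\eta$, produces the required sequence. $\square$

### 4.2. The characterization

**Theorem 4.2.** *Let $B$ be maximally monotone. Consider all admissible problems $(A,B',C)$ in which $B'$ is a translate of $B$, and all starting points.*

1. *The sequence $\{z_n^*\}$ always converges weakly if and only if $B$ is rotund.*
2. *It always converges strongly if and only if $B$ is rotund and has the Kadec–Klee property.*

*When a condition fails, there is a counterexample for every prescribed $\beta$-cocoercive $C$. In it, $A$ is the subdifferential of a Lipschitz convex function and each $T_{\varepsilon_n}$ has a unique fixed point.*

*Proof.* Sufficiency is Theorem 3.2, since both properties are invariant under translation.

(1) Let $K=Bx$ have a nondegenerate segment $S$ in its boundary, with midpoint $u$. By Lemma 2.4, there is $a$ with $u+ta\notin K$ for all $t>0$. Since
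$$K-S=K+S-2u\subset2(K-u),$$
we have $ta\notin K-S$ for all $t>0$. Put $p=-a$ and $B'=B(\cdot+x-p)$. Then $B'p=K$ and (4.5) holds. Apply Theorem 4.1 with $b_n$ alternating between the endpoints of $S$. The resulting sequence $\{z_n^*\}$ has two distinct strong cluster points.

(2) By (1), we may assume that $B$ is rotund but lacks the Kadec–Klee property. Then there are $\tau>0$ and $u_j\in Bx_j$ with
$$x_j\to x,\qquad u_j\rightharpoonup u\in\operatorname{bd}K,\qquad\|u_j-u\|\ge2\tau,$$
where $K=Bx$. By rotundity, $K$ is a singleton or has nonempty interior. In either case some unit vector $d$ satisfies $\langle w-u,d\rangle\le0$ for all $w\in K$. After a translation we may assume that $x=p$, where $p=-d$.

Choose positive $t_j\to0$ with $\|x_j-p\|/t_j\to0$, and put
$$x_j'=J_{t_jB}\big(x_j+t_j(u_j+d)\big),\qquad e_j=d-\frac{x_j'-x_j}{t_j},\qquad u_j'=u_j+e_j\in Bx_j' .$$
Monotonicity gives $\|e_j\|^2\le\langle e_j,d\rangle$. Thus $\|e_j\|\le1$ and $x_j'\to p$. All weak cluster points of $\{u_j'\}$ therefore lie in $K$, whence $\limsup\langle e_j,d\rangle\le0$. So $e_j\to0$, and consequently
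$$u_j'\rightharpoonup u,\qquad\frac{x_j'-p}{t_j}\to d .$$
For $(x_j',u_j')$ and $S=\{u\}$, the numerator in (4.1) is $o(t_j)$ and the denominator is $t_j+o(t_j)$. After finitely many terms are discarded, this sequence grazes $\{u\}$ and satisfies $\|u_j'-u\|\ge\tau$.

Apply Lemma 4.1 with $\Sigma_n$ the tail starting at the $n$th term. Then $z_n^*\rightharpoonup p+\gamma u$, while $\liminf\|z_n^*-p-\gamma u\|\ge\gamma\tau$. $\square$

**Remark 4.1.** Exchanging $A$ and $B$ replaces $U_\varepsilon$ by $-U_\varepsilon-Cp_\varepsilon-\varepsilon p_\varepsilon$. Together with Theorem 3.2, this shows that Theorem 4.2 also holds with the roles of $A$ and $B$ exchanged.

Without translations, (4.5) is the exact obstruction to a weakly convergent choice of fixed points.

**Corollary 4.1.** *Let $B$ be maximally monotone and let $C$ be $\beta$-cocoercive. The following are equivalent.*

- (a) *For some admissible $(A,B,C)$, no sequence $z_n\in\operatorname{Fix}T_{\varepsilon_n}$ converges weakly.*
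- (b) *Condition (4.5) holds for some $p$ and some nondegenerate segment $S\subset Bp$.*

*Proof.* Theorem 4.1 shows that (b) implies (a). Assume (a), and let $p$ be the least norm solution. By Lemma 3.1, $U_0$ contains a nondegenerate segment $S$. If (4.5) failed, we would have $b-tp\in Bp$ for some $b\in S$ and $t>0$. Then $p+\gamma(b-\varepsilon_np)\in\operatorname{Fix}T_{\varepsilon_n}$ whenever $\varepsilon_n\le t$, contrary to (a). $\square$

**Corollary 4.2.** *A set $E\subset\mathbb R^N$ is the cluster set of $\{z_n^*\}$ for some admissible problem in $\mathbb R^N$ if and only if it is nonempty, compact and contained in an affine hyperplane.*

*Proof.* By Lemma 3.1, the cluster set is a nonempty compact subset of $p+\gamma U_0$. If $U_0$ has an interior point, the cluster set is a singleton by Theorem 3.1. Otherwise the convex set $U_0$ lies in a hyperplane.

Conversely, let $E\subset\{z:\langle z,e\rangle=c\}$ with $\|e\|=1$. Take $p=e$, $B=N_{\mathbb Re}+\gamma^{-1}(c-1)e$ and $S=\gamma^{-1}(\operatorname{conv}E-e)$, where $N_K$ denotes the normal cone operator of $K$. Then $S\subset Bp$ and $Bp-S=e^\perp$, so (4.5) holds. Apply Theorem 4.1 to a sequence in $S$ whose cluster set is $\gamma^{-1}(E-e)$. $\square$

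### 4.3. A lower bound for restarts

**Theorem 4.3.** *Let $\lambda_k\equiv1$, and let $0<\omega_n\to0$. There are an admissible problem in $\mathbb R^3$ satisfying hypothesis (a) of Theorem 3.1 and a point $z_0$ such that, with restarts,*
$$\limsup_{n\to\infty}\frac{\|z_n^*-z^*\|}{\omega_n\sqrt{\varepsilon_n}}=\infty .$$

*Proof.* Choose $n_1<n_2<\cdots$ so that $\omega_{n_j}\le4^{-j}$ and so that $\mu_j=\gamma\varepsilon_{n_j}<1$ satisfies $\mu_{j+1}\le\mu_j/4$. Put $\sigma_j=2^{-j-3}\mu_j$. Then $\sum_{i\ge j}\sigma_i\le2\sigma_j\le\mu_j/8$. With $t_+=\max\{t,0\}$, define the convex function
$$g(w)=\sum_{i\ge1}\sigma_i\Big(w_3-2^{-i}+\big(-w_1-\sqrt{\mu_i}\,w_2-\mu_i/2\big)_+\Big)_+\qquad(\|w\|\le20),$$
and set $g=+\infty$ elsewhere. Let $e_1,e_2,e_3$ be the standard basis. Take $p=-e_1$, $B=N_{p+\mathbb R_+e_1}$ and $C=0$, and define $A$ by
$$v\in Ay\iff p-y\in\partial g(-\gamma v).$$
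Then $A$ is maximally monotone with full domain. The function $g$ attains its minimum $0$ at $\bar w=(-1,0,-2)$. Hence $-\bar w/\gamma\in Ap$, while $\bar w/\gamma\in\operatorname{int}Bp$. Thus $0\in\operatorname{int}(A+B)p$, the point $p$ is the unique solution, and hypothesis (a) holds.

Run (3.1) from $z_0=p+e_3$. Put $\mu=\gamma\varepsilon$, and write $x_k=p+s_ke_1$ with $s_k\ge0$. Then
$$z_{k+1}=z_k-s_ke_1+(y_k-p),\qquad p-y_k\in\partial g(w^k),\qquad w^k=z_{k+1}-p-\big(\mu+(1-\mu)s_k\big)e_1 .$$
Comparison with the fixed point $p+\bar w+\mu e_1$ gives $\|z_k-p\|\le\sqrt{10}+\sqrt5<6$. So $\|w^k\|<13$, and the constraint in $g$ is inactive. Therefore
$$y_k-p=\sum_i\sigma_ia_i\,(b_i,\sqrt{\mu_i}\,b_i,-1),$$
where $a_i,b_i\in[0,1]$, which depend on $k$, are subgradients of $t\mapsto t_+$ at the outer and inner arguments of the $i$th summand.

By induction, $z_k-p=(s_k,\xi_k,\eta_k)$, where $\xi_k$ is nondecreasing from $0$, $\eta_k$ is nonincreasing from $1$, and $s_{k+1}=\sum_i\sigma_ia_ib_i$. The inner and outer arguments are, respectively,
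$$m_i=\mu+(1-\mu)s_k-s_{k+1}-\sqrt{\mu_i}\,\xi_{k+1}-\mu_i/2\qquad\text{and}\qquad\eta_{k+1}-2^{-i}+(m_i)_+ .$$

Let $\mu=0$. If $s_k=0$, then every $b_i$ vanishes. By induction $s_k=\xi_k=0$ for all $k$, so the second coordinate of $z^*=R_0z_0$ is zero.

Now let $\mu=\mu_j$. If $s_k\le2\sigma_j$, then $m_i<0$ and $b_i=0$ for $i<j$, and therefore $s_{k+1}\le2\sigma_j$. These relations thus hold for all $k$. We claim that
$$\lim_k\xi_k\ge2^{-j-2}\sqrt{\mu_j}. \tag{4.6}$$
We may assume that $\xi_k\le\sqrt{\mu_j}/4$ for all $k$. Then $m_j\ge\mu_j/8$, so $b_j=1$ at every step. Two facts follow.

- If $\eta_{k+1}>2^{-j}$, then $a_j=1$. Hence $\eta_k-\eta_{k+1}\ge\sigma_j$ and $\xi_{k+1}-\xi_k\ge\sqrt{\mu_j}\,\sigma_j$.
- If $\eta_{k+1}<2^{1-j}$, then $a_i=0$ for $i<j$. Hence $\eta_k-\eta_{k+1}\le2\sigma_j$.

So $\{\eta_k\}$ crosses the interval $(2^{-j},2^{1-j})$ and lands in it at least $2^{-j}/(2\sigma_j)-1$ times. This gives $\lim\xi_k\ge\sqrt{\mu_j}\,(2^{-j-1}-\sigma_j)$ and proves (4.6). Finally,
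$$\frac{\|z_{n_j}^*-z^*\|}{\omega_{n_j}\sqrt{\varepsilon_{n_j}}}\ge2^{j-2}\sqrt\gamma\to\infty.\qquad\square$$

## 5. EXAMPLES

We first apply the characterization to familiar operators. We then give a smooth planar example of divergence.

**Example 5.1.** Let $\dim H\ge2$.

(a) Let $K$ be a nonempty closed convex set other than a point or $H$. Some value of $N_K$ is then a closed cone different from $\{0\}$ and $H$. Since $H\setminus\{0\}$ is connected, the boundary of this cone contains a ray. So $N_K$ is not rotund, and even weak convergence can fail.

For the box $[4,6]\times[-1,1]$ of [6, Example 5.1], no translation is needed: (4.5) holds with $p=(5,1)$ and $S=\{0\}\times[0,1]$. Replacing only $A$ in that example therefore produces divergence.

(b) Let $\nu$ be an equivalent norm on $H$, and put $K=\partial\nu(0)$. For $x\ne0$, the set $\partial\nu(x)$ is the face of $K$ exposed by $x$, and each point or segment of $\operatorname{bd}K$ lies in such a face. Hence $\partial\nu$ is rotund exactly when $\nu$ is Gâteaux differentiable off the origin.

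By Šmulian's criterion [16], $\nu$ is Fréchet differentiable at $x\ne0$ if and only if every sequence $u_j\in K$ with $\langle u_j,x\rangle\to\nu(x)$ converges strongly. So $\partial\nu$ is rotund with the Kadec–Klee property exactly when $\nu$ is Fréchet differentiable off the origin. On $\mathbb R^N$, the $\ell_q$ norm guarantees convergence precisely for $1<q<\infty$.

(c) A single-valued, maximally monotone, unbounded linear operator $B$, such as the negative Dirichlet Laplacian, is rotund. There are $x_j\to0$ with $\|Bx_j\|=1$, and then $Bx_j\rightharpoonup0$ by Lemma 2.1(i). Such an operator guarantees weak convergence but not strong convergence.

**Example 5.2.** Let $K_1$ be the disc of radius $2$ about $(5,0)$, and let $Cx=(0,2x_2-6)$, so that $\beta=1/2$. These are the disc and the least squares gradient of [6, Example 5.1], with the data vector changed to $(0,6)$. Let $q_n$ minimize
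$$F_n(x)=(x_2-3)^2+\tfrac12\varepsilon_n\|x\|^2$$
over $K_1$. Then $q_n\in\operatorname{bd}K_1$ and $q_n\to p=(5,2)$.

The points $q_n$ and $p$ are pairwise distinct. Indeed, if one point $q$ were optimal for two values of $\varepsilon\ge0$, both $q$ and $Cq$ would be parallel to $q-(5,0)$. The first condition puts $q$ on the horizontal axis, and then $Cq=(0,-6)$ violates the second.

Use polar coordinates $(r,\theta)$ about $(5,0)$. Choose smooth functions $\varphi_n(\theta)\in[0,1]$ with disjoint supports avoiding $\pi/2$, such that $\varphi_n=1$ at the angle of $q_n$. Put
$$K_2=\Big\{r\le2+\sum_n(-1)^n\delta_n\varphi_n(\theta)\Big\}.$$
If the $\delta_n>0$ are small enough, the series converges in $C^\infty$ and is small in $C^2$. Then $K_2$ is a convex body whose boundary is $C^\infty$ with positive curvature. The problem with $A=N_{K_1}$ and $B=N_{K_2}$ is admissible and has the unique solution $p$.

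For even $n$ we have $q_n\in\operatorname{int}K_2$. Hence $p_n=q_n$ and $U_{\varepsilon_n}=\{0\}$.

For odd $n$, the minimum of $F_n$ over the part of $K_1$ outside the open sector $\{\varphi_n>0\}$ exceeds $F_n(q_n)$. Moving $q_n$ radially inward by $\delta_n$ gives a point of $K_1\cap K_2$. So, if $\delta_n$ is small enough, $p_n$ lies in that sector and therefore in $\operatorname{int}K_1$. Hence $U_{\varepsilon_n}=\{-Cp_n-\varepsilon_np_n\}$.

By (3.2), all the fixed points are unique, and
$$z_{2n}^*\to(5,2),\qquad z_{2n+1}^*\to(5,2+2\gamma).$$
Thus smooth data, positive curvature, a common interior point and a unique solution do not together imply the convergence assumed in [6].
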